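# Errors Do Not Rescue Single Vectors: An Exponential Separation for Approximate Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Agrawal, Basu, Garg and Shiragur showed that a single-vector embedding can need exponential size to rank every relevant document above every irrelevant one, even when a small multi-vector embedding does so. They asked whether the gap survives when a fraction of the entries may be misordered. We show that it does, with size measured in bits per document. We give an explicit $2^n\times 2^n$ binary relevance matrix that a multi-vector embedding orders exactly with $O(n^3\log n)$ bits per document. Any single-vector embedding that orders 51% of its entries needs $2^{\Omega(n^{1/4})}$ bits per document, however these are divided between dimension and precision, and even if the queries are arbitrary real vectors. Exponential storage remains necessary with one query vector and $n^{1/20}$ vectors per document.

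Both bounds follow from a rigidity theorem for signs. If an integer matrix of rank $r$, with nonzero entries of magnitude at most $U$, agrees in sign with the Walsh–Hadamard matrix on 51% of the entries, then $\log r\,(\log r+\log\log U)=\Omega(\sqrt n)$. The previous bound, due to Wunderlich, is $\log r\log U=\Omega(\sqrt n)$, which is vacuous once entries have $\sqrt n$ bits. Our proof combines a geometric theorem of OpenAI with an extrapolation argument modelled on transcendence theory.

## 1 Introduction

Late-interaction models such as ColBERT [12] keep several vectors for each document and match each query vector to the best of them. Their indexes are much larger than those of single-vector models, so it matters whether the extra vectors are necessary. Agarwal et al. [1] proved that they are when the goal is a perfect ordering. For an AND-of-OR relevance rule, they showed that single vectors need exponential dimension and that multi-vectors need only polynomial size.

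No retrieval system is perfect, however, and *a separation that disappears when a few mistakes are allowed says little about retrieval quality*. The separation of [1] does disappear, since almost all entries of its matrix are relevant. Its authors accordingly ask whether an exponential gap holds when only a $1-\varepsilon$ fraction of each row must be ordered correctly.

The difficulty is that an ordering constrains the sign of a score minus a threshold and leaves its magnitude free. An embedding can spread its scores over many orders of magnitude and place its mistakes on the largest ones, which are the entries that spectral arguments see.

**Contributions.** We answer the question of [1] for document vectors of finite precision, allowing exponentially many bits per coordinate. For an explicit relevance matrix with a small multi-vector representation, no single-vector index of subexponential size has a constant advantage over guessing. We also prove a lower bound against multi-vector representations themselves: with a single query vector, reducing the number of document vectors from $n$ to $n^{1/20}$ increases the required storage exponentially. Document vectors of unlimited real precision are covered only under a condition on the scores, and we leave that case open in general.

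## 2 Related Work

Weller et al. [17] related embedding dimension to sign-rank, and the exact separation of [1] uses the sign-rank bound of Razborov and Sherstov [15]. Bun and Juvekar [6] showed that intersecting just two halfspaces can increase sign-rank exponentially. These lower bounds build on Forster's method [8], which at rank $r$ tolerates only an inverse-polynomial (in $r$) fraction of errors. MUVERA [7] and the lower bounds of [9, 10] concern approximating every Chamfer score numerically, which is a different requirement from ordering most documents.

Sign-rank with a constant fraction of errors appears as probabilistic sign-rank in Alman and Williams [2], and as a measure of the power of feature maps in Kamath, Montasser and Srebro [11]. Bindua et al. [5] study a related, more restrictive notion.

Recent progress comes from a theorem of OpenAI on tensors placed in the Euclidean plane [14]. Cao, Qi and Wang, and Kominers and Thaler, used this geometry to show that the Walsh–Hadamard matrix keeps large rank after a constant fraction of its *values* change (see [16] and [18, Section 1.1]).

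The closest earlier work is that of Wunderlich [18], who passed from values to *signs*. He proved that an integer matrix of rank $r$, with nonzero entries of magnitude at most $U$, that agrees in sign with the Walsh–Hadamard matrix on two thirds of the entries satisfies
$$\log(2+r)\log(2+U)=\Omega(\sqrt n).$$
This is strong at low precision. It does not exclude a single-vector embedding of polynomial dimension with $\sqrt n$ bits per coordinate, so it gives no superpolynomial bound on storage.

We take several devices from [18], where some are credited to the other papers above. They are the cap on letter multiplicities, its inclusion–exclusion expansion, the routing of selected blocks and sparse terms, the averaging of translates, and the construction of a swap from three diagonal gates. The new steps are a lower bound with a much smaller modulus (Lemma 3), a small integer functional (Lemma 6), and the extrapolation that removes the dependence on $\log U$ (Lemma 7). Extending the vanishing of an auxiliary function because an integer of magnitude less than one must be zero is the classical pattern of transcendence proofs [3].

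## 3 Preliminaries

Logarithms are to base two. Queries $x$ and documents $y$ range over $\{0,1\}^n$. Our relevance matrix is
$$R_n(x,y)=1\iff x\cdot y\text{ is even}.$$
Its sign version is the Walsh–Hadamard matrix $H_n(x,y)=(-1)^{x\cdot y}$.

**Representations.** A representation of dimension $d$ assigns vectors $q_1,\dots,q_{L_Q}\in\mathbb R^d$ to each query and $p_1,\dots,p_{L_P}\in\mathbb R^d$ to each document. The Chamfer score is
$$\frac1{L_Q}\sum_{i}\max_j\langle q_i,p_j\rangle .$$
The representation is *single-vector* if $L_Q=L_P=1$.

**Storage.** A representation has *precision* $b\ge1$ if, after multiplication by one common positive number, all document coordinates are integers of magnitude at most $2^b$. Its *storage* is $\sigma=L_Pdb$. Query vectors are unrestricted. Floating-point coordinates with $e$ exponent bits and $f$ mantissa bits have precision $O(2^e+f)$.

**Approximate retrieval ordering.** A representation *$\varepsilon$-orders* $R_n$ if at most an $\varepsilon$ fraction of the entries can be deleted so that, in every row, each remaining relevant document scores strictly higher than each remaining irrelevant one. This is implied by the row-by-row condition proposed in [1]. Every representation $\frac12$-orders every matrix.

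**Tensors in the plane.** A *placed tensor* is a complex tensor whose legs sit at finitely many sites of the Euclidean plane. A *wire* with $a$ labels between sites $p$ and $q$ is $\sum_{i=1}^a e_i^{(p)}\otimes e_i^{(q)}$. We place an operator on two registers on a rectangle by putting its two inputs at the upper corners and its two outputs at the corresponding lower corners. Membership of a matrix in $2^j\mathbb Z$ is entrywise.

The following lemma is the only deep result we use. We quote it in the form given in [18, Section 3 and Lemma 3.1], where it is derived from [14, Theorems 5.8 and 8.1].

**Lemma 1** ([14, 18]). *There is a function $\operatorname{Val}$ on placed tensors, with $\operatorname{Val}(0)=-\infty$, that has the following properties.*

*(a) A wire has value $\|p-q\|_2\log a$, and $\operatorname{Val}(T\otimes T')\le\operatorname{Val}(T)+\operatorname{Val}(T')$.*

*(b) Linear maps applied at individual sites, including contractions of legs at a common site, do not increase the value. Trivial factors and nonzero scalars do not change it.*

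*(c) If $T_1,\dots,T_a$ have the same format, on sites whose convex hull has semiperimeter $\Delta>0$, then $\operatorname{Val}(\sum_iT_i)\le\max_i\operatorname{Val}(T_i)+\Delta\log a$.*

*(d) Place the swap $Y$ of two $m$-bit registers on a rectangle of height $3$ and width $0<w\le1$. If $Y=X+E+G$ with $X\in2^{-6m}\mathbb Z$, $G\in2^{6m}\mathbb Z$ and $\|E\|_F\le\|Y\|_F/64$, then*
$$\operatorname{Val}(X)\ge2m\sqrt{9+w^2}-32 .$$

By (a) and (b), a tensor built from a network of wires, possibly through auxiliary sites, has value at most the total value of those wires.

## 4 Overview of Results

Our first result is the separation for approximate ordering.

**Theorem 1.** *The matrix $R_n$ is ordered exactly by a unit-norm multi-vector representation with one query vector, $\lfloor n/2\rfloor+1$ document vectors, storage $O(n^3\log n)$ and margin $\Theta(n^{-3})$. For every fixed $\varepsilon<1/2$, any single-vector representation that $\varepsilon$-orders $R_n$ has storage $2^{\Omega(n^{1/4})}$.*

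The lower bound also holds when the stored vectors are scored by cosine similarity. A different matrix from that of [1] is necessary. In their instance with $m$ clauses, at most an $m2^{-4m^2}$ fraction of each row is irrelevant, so a constant embedding already orders it approximately.

The second result shows that a few additional vectors do not help.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $0<\eta\le1/2$, any representation that $(\frac12-\eta)$-orders $R_n$ satisfies*
$$\log(\sigma+1)\ \ge\ c\,\eta^5k^{-5/2}\,n^{1/4},\qquad k=L_P^{\,L_Q}.$$
*In particular, for fixed $\eta$, one query vector and at most $n^{1/20}$ document vectors require storage $2^{\Omega(n^{1/8})}$.*

Both lower bounds come from a statement about real matrices. A matrix $B$ without zero entries *has at most $S$ scales* if, within each row, $\lfloor\log|B(x,y)|\rfloor$ takes at most $S$ distinct values. These values may be arbitrarily far apart and may differ between rows.

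**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $B_1,\dots,B_k$ be real $2^n\times2^n$ matrices without zero entries. Suppose each has rank at most $r$, where $r\ge2$, and at most $S$ scales. If, for some $\Phi:\{\pm1\}^k\to\{\pm1\}$ and $\eta>0$,*
$$\Pr_{x,y}\big[\Phi(\operatorname{sgn}B_1,\dots,\operatorname{sgn}B_k)=H_n\big]\ge\tfrac12+\eta,$$
*then*
$$(k/\eta^2)^5\,\log r\,(\log r+\log S)\ \ge\ c\sqrt n .$$

An integer matrix with nonzero entries of magnitude at most $U$ has at most $1+\log U$ scales. At quasi-polynomial rank, Theorem 3 therefore requires entries with $2^{\sqrt n/\operatorname{polylog}n}$ bits, where [18] requires $\sqrt n/\operatorname{polylog}n$ bits. The bound of [18] remains the stronger one when $\log U\ll\log r$.

**Outline of the lower bound.** On a set of entries with few scales, the sign is close to a rational function of low degree. We partition the entries into such sets by a binary search over the scales, using $O(\log S)$ comparisons. Each comparison also has a low-degree rational approximation, but composing these approximations would multiply their degrees.

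To avoid this, we construct an integer linear functional with small coefficients that vanishes on tensor powers of low-rank matrices. Integrality converts each approximate comparison into an exact one, so the losses from successive comparisons add. At the end, the functional must vanish on an approximation of $H_n$ on which it was chosen to be nonzero.

## 5 Proofs

We begin with the multi-vector construction.

**Lemma 2.** *The multi-vector representation described in Theorem 1 exists.*

*Proof.* For even $j\in\{0,\dots,n\}$, put
$$q=(x,1)\otimes(x,1),\qquad p_j=-(y,-j)\otimes(y,-j).$$
Then $\langle q,p_j\rangle=-(x\cdot y-j)^2$. The maximum over $j$ is $0$ for a relevant pair and $-1$ otherwise.

These are integer vectors with $\|q\|\le n+1$ and $\|p_j\|\le n^2+n$. Append four coordinates used only by queries and four used only by documents. By Lagrange's four-square theorem, we can fill them with integers so that both norm bounds become equalities. After normalization the margin is $1/(n(n+1)^2)$, the dimension is $(n+1)^2+8$, and the precision is $O(\log n)$. ∎

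For the lower bound, fix $n\ge130^2$ and let $t$ tend to infinity through multiples of $4^n$. Put
$$\ell=nt,\qquad w=64/\sqrt n,\qquad\text{so that}\qquad \ell w^2=4096\,t .$$
In Sections 5.1–5.3, asymptotic notation refers to $t\to\infty$ with $n$ fixed.

For a $2^\ell\times2^\ell$ matrix $Z$, let $C(Z)$ be the diagonal operator $|x,y\rangle\mapsto Z(x,y)|x,y\rangle$. Define $\operatorname{cost}(Z)$ as the supremum of $\operatorname{Val}(C(Z))/\tau$ over placements on axis-parallel rectangles of height $\tau>0$ and width $\tau w$. Lemma 1(c) gives
$$\operatorname{cost}(Z_1+\dots+Z_a)\le\max_i\operatorname{cost}(Z_i)+2\log a .\tag{1}$$

### 5.1 A Lower Bound with a Small Modulus

A direct application of Lemma 1(d) needs a congruence modulo $2^{\Theta(nt)}$. Our extrapolation can afford only $2^{O(\sqrt n\,t)}$. We bridge the gap with a square grid of gates. The exponent of the modulus grows with the area of the grid, while the number of bits swapped grows only with its side.

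**Lemma 3.** *For large $t$, there are no $2^\ell\times2^\ell$ matrices $W,Z$ and integers $0\le\beta\le3\sqrt n\,t$ and $q\ge7000\sqrt n\,t$ such that*
$$W,Z\in2^{-\beta}\mathbb Z,\qquad W-Z\in2^q\mathbb Z,\qquad\|W-H_\ell\|_{\max}\le1/t,\qquad\operatorname{cost}(Z)\le2\ell+100t .$$

*Proof.* Suppose that they exist.

*Step 1: one gate.* Let $\mathcal H=2^{-\ell/2}H_\ell$, which is orthogonal, and define
$$\mathcal U(Z)=(I\otimes\mathcal H)\,C(Z)\,(\mathcal H\otimes\mathcal H)\,C(Z)\,(\mathcal H\otimes\mathcal H)\,C(Z)\,(I\otimes\mathcal H).$$
Conjugating $C(H_\ell)$ by $\mathcal H$ on one register adds the other register to it over $\mathbb F_2$. So $\mathcal U(H_\ell)$ acts as
$$(x,y)\mapsto(x,x+y)\mapsto(y,x+y)\mapsto(y,x),$$
which is the swap. Hence $\mathcal U(W)$ is within $o(1)$ of the swap in operator norm.

Consider a rectangle of height $3\tau$ and width $\tau w$. Every operator on two $\ell$-bit registers has value at most
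$$2\tau\ell\sqrt{9+w^2}\tag{2}$$
there, as we see by wiring all four corners to the center. The quantity (2) exceeds $\tau(6\ell+1300t)$.

Stacking three rectangles gives $\operatorname{Val}(\mathcal U(Z))\le\tau(6\ell+300t)$. Thus $\mathcal U(Z)$ saves at least $1000\tau t$ relative to (2). This remains true if its six factors $\mathcal H$ are replaced by arbitrary matrices, because each acts at a single site.

*Step 2: the grid.* Put $s=\lfloor\sqrt n/130\rfloor\ge\sqrt n/260$ and $\tau=1/(100s)$. Take an outer rectangle of height $3$ and width $w$ centered at the origin. Its downward diagonals are $f_1=(w,-3)$ and $f_2=(-w,-3)$. For
$$i,j\in\{-\tfrac{s-1}2,\ -\tfrac{s-1}2+1,\ \dots,\ \tfrac{s-1}2\},$$
put a gate on the rectangle of height $3\tau$ and width $\tau w$ centered at $\tau(if_1+jf_2)$. Neighboring gates share a corner, where we contract an output with an input.

The gates form $s$ chains in direction $f_1$ and $s$ chains in direction $f_2$. Join the upper and lower ends of each $f_1$-chain by straight wires to the upper left and lower right outer corners. Join the ends of the $f_2$-chains to the other two corners in the same way.

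If all gates are swaps, this network is the swap $Y$ of two $s\ell$-bit registers. Let $\widehat Y$ be the network in which all gates are $\mathcal U(W)$. Since $s$ is fixed, $\|Y-\widehat Y\|_{\rm op}=o(1)$, and so
$$\|Y-\widehat Y\|_F=o(1)\,\|Y\|_F .$$

The two connecting wires of chain $j$ in direction $f_1$ have displacements $0.495f_1\pm\tau jf_2$. Each has a component greater than $1$ along $f_1$. Its perpendicular component is at most $\tau(s/2)(2w)=w/100$. Consequently the whole route, including the gate diagonals, has length at most $\sqrt{9+w^2}+w^2/10^4$. The same holds in direction $f_2$. Charging (2) for every gate therefore gives a total of at most
$$2s\ell\big(\sqrt{9+w^2}+w^2/10^4\big)\le2s\ell\sqrt{9+w^2}+st .\tag{3}$$

*Step 3: controlling denominators.* We have
$$H_\ell(x,y)=\sum_{T\subseteq[\ell]}(-2)^{|T|}\prod_{i\in T}x_iy_i .$$
Split $\mathcal H=\sum_{v=0}^{\ell/2}\mathcal H_v$ accordingly. Here $\mathcal H_0$ collects the terms with $|T|\ge\ell/2$, and for $v\ge1$, $\mathcal H_v$ collects those with $|T|=\ell/2-v$. Each term has rank one, so Hoeffding's bound on binomial coefficients gives
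$$\mathcal H_v\in2^{-v}\mathbb Z,\qquad\operatorname{rank}\mathcal H_v\le2^{\ell-2v^2/\ell}.\tag{4}$$

Expand all $6s^2$ occurrences of $\mathcal H$ in $\widehat Y$. This produces $2^{o(t)}$ terms. Call a term *heavy* if the sum of its indices $v$ exceeds $768s^2\sqrt n\,t$, and let $A$ be the sum of the heavy terms.

In every other term, write each gate as the same gate with $Z$ in place of $W$, plus a *correction*, and multiply out. Let $X$ be the sum of the resulting terms with at most $s^2/2$ corrections, and let $G$ be the sum of the rest. Then
$$\widehat Y=X+G+A .$$

Every term of $X$ or $G$ has a power-of-two denominator with exponent at most
$$3\beta s^2+768s^2\sqrt n\,t\le777s^2\sqrt n\,t\le6s\ell .$$
By telescoping, each correction contributes a further factor $2^q$. Since $qs^2/2\ge12s\ell$, we obtain
$$X\in2^{-6s\ell}\mathbb Z,\qquad G\in2^{6s\ell}\mathbb Z .$$

In each term of $X$, at least $s^2/2$ gates save $1000\tau t$ each, for a total saving of at least $5st$. By (3) and Lemma 1(c),
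$$\operatorname{Val}(X)\le2s\ell\sqrt{9+w^2}-4st+o(t).\tag{5}$$

*Step 4: the heavy terms have low rank.* Gates with the same value of $i+j$ act on disjoint pairs of the $2s$ registers. Group the occurrences of $\mathcal H$ by this value and by their position among the six in a gate. There are at most $12s$ groups. Each consists of at most $s$ matrices applied simultaneously to distinct registers.

In a heavy term, some group has $\sum v>64s\sqrt n\,t$. By Cauchy–Schwarz, that group has $\sum2v^2/\ell\ge8192st$. Using (4) and summing over the heavy terms,
$$\operatorname{rank}A\le2^{2s\ell-8192st+o(t)} .$$

We next round $A$ while nearly preserving its rank. Its entries are $2^{O(t)}$ in magnitude. Write $A=A_1A_2$, where the columns of $A_1$ are an orthonormal basis of the column space of $A$. Choose $J=O(t)$ with $2^{-J}\|A_2\|_{\max}\le2^{-6s\ell}$. Binary expansion gives matrices $D_j$ with entries in $\{0,\pm1\}$ such that
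$$\Big\|A_1-\sum_{j=0}^J2^{-j}D_j\Big\|_{\max}\le2^{-J}.$$
Put $A'=\sum_{j=0}^JD_j\,[2^{-j}A_2]$, where the brackets denote entrywise rounding to $2^{-6s\ell}\mathbb Z$. Then
$$A'\in2^{-6s\ell}\mathbb Z,\qquad\operatorname{rank}A'\le(J+1)\operatorname{rank}A,\qquad\|A-A'\|_{\max}\le(J+2)2^{-4s\ell}.$$
These matrices have $2^{2s\ell}$ rows and columns, so $\|A-A'\|_F=o(1)$.

To realize $A'$, put auxiliary sites on the vertical midline of the outer rectangle, one unit from the top and one unit from the bottom. Wire the inputs to the first and the outputs to the second. Join the two sites by a wire with $\operatorname{rank}A'$ labels. This gives
$$\operatorname{Val}(A')\le\log\operatorname{rank}A'+4s\ell\sqrt{1+w^2/4}\le6s\ell-6144st+o(t).\tag{6}$$

*Step 5: contradiction.* Apply Lemma 1(d), with $m=s\ell$, to
$$Y=(X+A')+(Y-\widehat Y+A-A')+G .$$
It gives $\operatorname{Val}(X+A')\ge2s\ell\sqrt{9+w^2}-32$. For large $t$, this contradicts (5), (6) and Lemma 1(c). ∎

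### 5.2 A Small Integer Functional

Fix the absolute constants $\lambda=2^{-12}$ and $K=2^{2^{27}}$. Call a query–document pair a *letter*. Let $\mathcal A$ be a set containing at least a $1-1/K$ fraction of the $4^n$ letters.

An entry of a $2^\ell\times2^\ell$ matrix is indexed by a word $z=(z_1,\dots,z_t)$ of letters. Let $\Omega$ be the set of words in $\mathcal A^t$ in which no letter occurs more than $\kappa=Kt/4^n$ times. The *type* of a word is its vector of letter counts. Let $\mathcal T$ be the set of types of words in $\Omega$. Then
$$|\mathcal T|\le(t+1)^{4^n}=2^{o(t)} .$$

We identify $\mathbb R^{\mathcal T}$ with the functions on $\Omega$ that are invariant under permuting positions. For $M:\mathcal A\to\mathbb R$, the function $M^{\otimes t}(z)=\prod_iM(z_i)$ is one of them. All products and quotients of functions below are pointwise, and $\langle\cdot,\cdot\rangle$ is the standard inner product on $\mathbb R^{\mathcal T}$.

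Let $\Pi$ be a partition of $\mathcal A$. A function on $\mathcal A$ is *$\Pi$-simple* if on each cell it has the form $u(x)v(y)$, where $u$ and $v$ may depend on the cell. It has *$\Pi$-rank at most $\rho$* if it is a sum of at most $\rho$ such functions. Products of $\Pi$-simple functions are $\Pi$-simple, so $\Pi$-rank is submultiplicative. We write $\Pi_0$ for the partition with one cell.

For $D,\mu\ge0$, define $F(\Pi,D,\mu)\subseteq\mathbb R^{\mathcal T}$ as the span of all functions
$$\Gamma(z)=\sum_{c\in\mathcal C}\prod_{i=1}^tV_{c_i}(z_i)\tag{7}$$
that satisfy the following conditions.

- There are finitely many *colors* $a$, each with a function $V_a:\mathcal A\to\mathbb R$.
- Each color is either *simple*, in which case $V_a$ is $\Pi$-simple, or *free*, in which case $V_a$ is arbitrary.
- $\mathcal C$ is a set of at most $2^{Dt}$ colorings of $[t]$ that is invariant under permuting positions.
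- Each coloring in $\mathcal C$ has at most $\mu t$ positions with a free color.

For example, if $M$ has $\Pi$-rank at most $\rho$, then $M^{\otimes t}\in F(\Pi,\log\rho,0)$.

We can parametrize each simple color by its values $u(x)$ and $v(y)$ on every cell, and each free color by its values on $\mathcal A$. Every product in (7) then becomes a single monomial in these *parameters*.

**Lemma 4.**

*(i) $F(\Pi,D,\mu)\cdot F(\Pi,D',\mu')\subseteq F(\Pi,D+D',\mu+\mu')$.*

*(ii) $F(\Pi,D,\mu)$ has a basis of integer vectors with entries of magnitude at most $2^{Dt}$.*

*(iii) If $Q$ has $\Pi$-rank at most $\rho$ and no zeros on $\mathcal A$, then $(1/Q)^{\otimes t}\in F\big(\Pi,(K+1)\log(2\rho+2),0\big)$.*

*Proof.* For (i), use pairs of colors, and call a pair simple when both of its members are simple.

For (ii), regard (7) as a vector-valued polynomial in its parameters. Its values and its coefficients span the same space. The coefficients are integer vectors with entries between $0$ and $|\mathcal C|$.

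For (iii), consider the vector-valued rational function
$$\Theta(\zeta)=\big(1/(1-\zeta(1-Q))\big)^{\otimes t}.$$
Its $j$th Taylor coefficient at $\zeta=0$ is
$$\sum_{j_1+\dots+j_t=j}\ \prod_i(1-Q(z_i))^{j_i}.$$
Expanding $1-Q$ into $\rho+1$ simple terms puts this in the form (7), with at most $2^{t+j}(\rho+1)^j$ colorings and no free colors. For $j\le Kt$, it therefore lies in the stated space.

Let $\omega$ be orthogonal to that space. Because of the cap on letter counts,
$$\langle\omega,\Theta(\zeta)\rangle\prod_{a\in\mathcal A}\big(1-\zeta(1-Q(a))\big)^\kappa$$
is a polynomial of degree at most $\kappa|\mathcal A|\le Kt$. It vanishes at zero to order greater than $Kt$, so it is identically zero. Setting $\zeta=1$ gives $\langle\omega,(1/Q)^{\otimes t}\rangle=0$. ∎

The next lemma adapts the networks of [18, Lemma 5.2] to these spaces.

**Lemma 5.** *For large $t$, every element of $F(\Pi_0,\sqrt n,\lambda)$, extended by zero outside $\Omega$, has cost at most $2\ell+71t$.*

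*Proof.* Such an element is a linear combination of at most $|\mathcal T|=2^{o(t)}$ functions (7). By (1), it suffices to show that $\operatorname{cost}(1_\Omega\Gamma)\le2\ell+70t+2$ for each of them. We extend the functions $V_a$ to all letters, keeping the simple ones of rank one.

For $J\subseteq[t]$, let $\chi_J(z)$ indicate that the subword $z_J$ uses only letters of $\mathcal A$, each at most $\kappa$ times. Put
$$g_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\chi_{J'} .$$
Then $g_J$ depends only on $z_J$, and $1_\Omega=\sum_Jg_J$.

Call a position *bad* for $z$ if its letter is outside $\mathcal A$ or occurs more than $\kappa$ times in $z$. If $J$ contains a position that is not bad, toggling that position pairs off the terms of $g_J(z)$, so $g_J(z)=0$. Thus $1_\Omega=\sum_{|J|\le\lambda t}g_J$ on every word with at most $\lambda t$ bad positions.

The letters at the bad positions of a word make up at most a $2/K$ fraction of all letters. A union bound over this set of letters and over the set of bad positions shows that the fraction of exceptional words is at most
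$$2^{4^n}\,2^t\,(2/K)^{\lambda t}\le2^{-16384t}.$$

Let $\Gamma_I$ be the part of (7) whose free positions are exactly $I$. We have shown that
$$1_\Omega\Gamma=\sum_{|I|,|J|\le\lambda t}g_J\Gamma_I+\Xi,$$
where $\Xi$ has at most $2^{2\ell-16384t}$ nonzero entries. We realize these terms on a rectangle of height one. The same networks scale to every other placement.

For $g_J\Gamma_I$, route the blocks outside $I\cup J$ along the two vertical sides. Route the blocks in $I\cup J$ through the center and back to their own sides. These wires have total value at most
$$2\ell+2n(2\lambda t)\big(\sqrt{1+w^2}-1\big)\le2\ell+2t .$$
Share a coloring $c$ among the center and the midpoints of the two sides, using two horizontal wires of total value at most $w\sqrt n\,t=64t$. The midpoints insert the rank-one factors for positions outside $I\cup J$. The center inserts $g_J$ and the remaining factors. Hence
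$$\operatorname{cost}(g_J\Gamma_I)\le2\ell+66t .$$

For $\Xi$, use a central vertical wire of length $1/2$ with one label for each nonzero entry. Join each of its ends to the two nearest corners. The value is at most
$$\tfrac12(2\ell-16384t)+\ell\sqrt{1+4w^2}\le2\ell .$$
There are at most $4^t$ pairs $(I,J)$, so (1) completes the proof. ∎

**Lemma 6.** *Put $h=25000\sqrt n$. Suppose that $M:\mathcal A\to\mathbb R$ satisfies $1/2\le H_nM\le1$ on $\mathcal A$. For large $t$, there is $\psi\in\mathbb Z^{\mathcal T}$ with*
$$\psi\perp F(\Pi_0,\sqrt n,\lambda),\qquad\|\psi\|_1\le2^{ht},\qquad\langle\psi,M^{\otimes t}\rangle\ne0 .$$

*Proof.* Write $F$ for this space, and put
$$\beta_0=\lceil2\sqrt n\,t\rceil,\qquad q_0=\lceil8000\sqrt n\,t\rceil,\qquad N=2^{3q_0}.$$
For large $t$ we have $|\mathcal T|N\le2^{ht}$. So if the lemma fails, every integer $\psi\perp F$ with $\|\psi\|_\infty\le N$ is orthogonal to
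$$\xi=2^{\beta_0-q_0}M^{\otimes t}.$$
We derive a contradiction with Lemma 3.

*Step 1: a congruence.* We use the classical kernel proof of Kronecker's approximation theorem. The function
$$\mathcal K(\theta)=\prod_{p\in\mathcal T}\cos^{2N}(\pi\theta_p)$$
on $(\mathbb R/\mathbb Z)^{\mathcal T}$ has nonnegative Fourier coefficients, supported on $\|\psi\|_\infty\le N$. Its constant coefficient is at least $(2N+1)^{-|\mathcal T|}$.

By Lemma 4(ii), $F$ projects onto a closed subtorus. Averaging over that subtorus gives
$$\mathbb E_X\,\mathcal K(\xi-X)=\sum_{\psi\perp F}\widehat{\mathcal K}(\psi)\,e^{2\pi i\langle\psi,\xi\rangle}\ge(2N+1)^{-|\mathcal T|}.$$
Since $\cos^{2N}(\pi\theta)\le e^{-N\theta^2}$ for $|\theta|\le1/2$, there are $X\in F$ and $G\in\mathbb Z^{\mathcal T}$ with
$$\|\xi-X-G\|_\infty\le\sqrt{|\mathcal T|\ln(2N+1)/N}\le2^{-q_0}.$$

Round the coefficients of $2^{q_0}X$ in the basis of Lemma 4(ii) to integers. This gives an integer vector $X'\in F$ with $\|X'-2^{q_0}X\|_\infty\le|\mathcal T|2^{\sqrt n\,t}$. Set
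$$Z_0=2^{-\beta_0}X',\qquad W_0=Z_0+2^{q_0-\beta_0}G .$$
Then
$$\|W_0-M^{\otimes t}\|_\infty\le2^{-\beta_0}\big(1+|\mathcal T|2^{\sqrt n\,t}\big)\le2^{-t-1}.$$

Extend $W_0$ and $Z_0$ by zero outside $\Omega$. We have $|W_0|\le2$ everywhere and $H_\ell W_0\ge2^{-t-1}$ on $\Omega$. By the law of large numbers, a uniform word lies in $\Omega$ with probability at least $\frac12(1-1/K)^t$. The correlation $\gamma=\mathbb E[H_\ell W_0]$ therefore lies in $[4^{-t},2]$.

*Step 2: averaging.* For $u,v\in\mathbb F_2^\ell$, define the signed translate
$$(T_{u,v}W_0)(x,y)=(-1)^{u\cdot y+v\cdot x+u\cdot v}\,W_0(x+u,y+v).\tag{8}$$
This operation preserves cost, since it is implemented by invertible maps at the corners. For uniform $u$ and $v$, its expectation is $\gamma H_\ell$.

Choose $2^{6t}$ independent uniform translates $T_i$, let $\alpha=2^{-t}\lfloor2^t/\gamma\rfloor$, and put
$$W=\alpha2^{-6t}\sum_iT_iW_0,\qquad Z=\alpha2^{-6t}\sum_iT_iZ_0 .$$
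We have $|\alpha\gamma-1|\le2^{1-t}$ and $|\alpha T_iW_0|\le2\cdot4^t$. By Hoeffding's inequality, some entry of $W$ deviates from its mean by more than $2^{-t/2}$ with probability at most $2^{2\ell+1}\exp(-2^t/8)<1$. So some choice of translates gives $\|W-H_\ell\|_{\max}\le1/t$.

By Lemma 5 and (1), $\operatorname{cost}(Z)\le2\ell+83t$. With $\beta=\beta_0+7t\le3\sqrt n\,t$, both matrices lie in $2^{-\beta}\mathbb Z$, and their difference lies in $2^{q_0-\beta}\mathbb Z$. Since $q_0-\beta\ge7000\sqrt n\,t$, this contradicts Lemma 3. ∎

### 5.3 Turning an Approximate Comparison into an Exact One

The next lemma refines the partition at an additive loss in $D$ and $\mu$. The loss does not depend on the number of cells or on the magnitudes of the functions involved.

**Lemma 7.** *Let $\psi\in\mathbb Z^{\mathcal T}$ satisfy $\|\psi\|_1\le2^{ht}$ and $\psi\perp F(\Pi,D,\mu)$. Let $\mathcal A=E_0\sqcup E_1$, and let $\Pi'$ be the refinement of $\Pi$ by these two sets. Suppose that $P_0$ and $P_1$ have $\Pi$-rank at most $\rho$, that $Q=P_0+P_1$ has no zeros, and that*
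$$|P_1/Q-1_{E_1}|\le2^{-g}\quad\text{on }\mathcal A .$$
*Put $\Delta=(K+2)\log(4\rho+2)$. If $\Delta\le D$, $0<\nu\le\mu$ and $g\nu>h+D+2$, then*
$$\psi\perp F(\Pi',D-\Delta,\mu-\nu).$$

*Proof.* Take a spanning function (7) of the latter space. Write each color as $V_a=1_{E_0}V_a^0+1_{E_1}V_a^1$. Here $V_a^0$ and $V_a^1$ are $\Pi$-simple when $a$ is simple, and arbitrary otherwise. Then
$$\Gamma(z)=\sum_{c\in\mathcal C}\ \sum_{e\in\{0,1\}^t}\ \prod_i1_{E_{e_i}}(z_i)\,V_{c_i}^{e_i}(z_i).$$
Treat the parameters of all the $V_a^e$ as indeterminates. Then $\langle\psi,\Gamma\rangle$ is a polynomial with integer coefficients, and we show that it is the zero polynomial.

Write $1_{E_e}=P_e/Q+\delta_e$, so that $|\delta_e|\le2^{-g}$. Expand each product according to the set $I$ of positions at which $\delta$ is chosen. Let $\Gamma_{\le}$ collect the terms with $|I|\le\nu t$, and let $\Gamma_>$ collect the others. Both are invariant under permuting positions.

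The first part is
$$\Gamma_\le=(1/Q)^{\otimes t}\sum_{c,\ e,\ |I|\le\nu t}\ \prod_{i\notin I}\big(P_{e_i}V_{c_i}^{e_i}\big)(z_i)\prod_{i\in I}\big(Q\,\delta_{e_i}V_{c_i}^{e_i}\big)(z_i).$$
Expand $P_0$ and $P_1$ into simple terms, and give the positions in $I$ free colors. The sum then has the form (7), with at most $2^{(D-\Delta)t}(2\rho+2)^t$ colorings and at most $\mu t$ free positions.

Since $Q$ has $\Pi$-rank at most $2\rho$, parts (i) and (iii) of Lemma 4 give $\Gamma_\le\in F(\Pi,D,\mu)$ for every value of the parameters. Hence $\langle\psi,\Gamma_\le\rangle$ is the zero polynomial.

Each term of $\Gamma_>(z)$ is a monomial in the parameters times a numerical factor. At each letter, one of $|P_0/Q|$ and $|P_1/Q|$ is at most $1+2^{-g}$ and the other is at most $2^{-g}$. We may assume $\nu<1$, since otherwise $\Gamma_>=0$. Then $g>2$, and
$$|P_0/Q|+|P_1/Q|\le2,\qquad|\delta_0|+|\delta_1|\le2\cdot2^{-g}.$$
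For fixed $c$ and $I$, the absolute values of the numerical factors therefore sum over $e$ to at most $2^t2^{-g|I|}$. So every coefficient of $\langle\psi,\Gamma\rangle=\langle\psi,\Gamma_>\rangle$ has magnitude at most
$$2^{ht}\,2^{Dt}\,4^t\,2^{-g\nu t}<1 .$$
These coefficients are integers, so they all vanish. ∎

### 5.4 Proof of Theorem 3

From here on, all implied constants are absolute. Bounded values of $n$ are handled by decreasing $c$.

We first treat the case in which $\Phi(\operatorname{sgn}B_1,\dots,\operatorname{sgn}B_k)$ differs from $H_n$ on at most a $1/(2K)$ fraction of the entries. Suppose, for a sufficiently small absolute constant $c_0$, that
$$k^5\log r\,(\log r+\log S)\le c_0\sqrt n .\tag{9}$$

Let $\Lambda=\lceil\log S\rceil$, and let $C_1$ be a large absolute constant, fixed before $c_0$. For $i\ge0$ set
$$g_i=C_1k^2(\log r)(3/2)^i,\qquad m_i=\lceil40Kkg_0\rceil\,2^i,\qquad\nu_i=\frac{\lambda}{6k}(5/6)^i .$$
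At level $i$ of the search, $m_i$ is the number of scales in a block and $g_i$ is the gap that we leave at block boundaries.

*Step 1: creating gaps.* Carry out the following for each matrix $B$ among $B_1,\dots,B_k$. Choose a uniform shift $a\in\{0,\dots,m_\Lambda-1\}$. For each row $x$, choose a strictly increasing function $e_x:\mathbb Z\to\mathbb Z$ that lists the scales of that row at the consecutive arguments $a,a+1,\dots$. Define the index $\iota(x,y)$ by
$$\lfloor\log|B(x,y)|\rfloor=e_x(\iota(x,y)).$$
Then $0\le\iota<m_{\Lambda+1}$.

Discard a letter if, for some $B$ and some $0\le i\le\Lambda$, its index is within $g_i+1$ of a multiple of $m_i$. Each index is uniform modulo $m_i$. So a given letter is discarded with probability at most
$$k\sum_i\frac{5g_i}{m_i}\le\frac{20kg_0}{m_0}\le\frac1{2K}.$$
Fix shifts that discard at most this fraction, and also discard the letters on which $\Phi$ errs. The remaining set $\mathcal A$ contains at least a $1-1/K$ fraction of the letters.

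Let $\Pi^*$ be the partition of $\mathcal A$ according to the $k$ values $\lfloor\iota/m_0\rfloor$.

*Step 2: approximating the signs on $\Pi^*$.* We use a variant of the rational approximation of Newman [13, 4]. For each $B$ and each choice of sign, define on $\mathcal A$
$$N_B^{\pm}(x,y)=\prod_{j:\ \lfloor j/m_0\rfloor=\lfloor\iota(x,y)/m_0\rfloor}\big(2^{e_x(j)}\pm B(x,y)\big)^{2k}.$$
The range of $j$ is constant on each cell of $\Pi^*$. So $N_B^\pm$ has $\Pi^*$-rank at most $(r+1)^{2km_0}$.

If $B(x,y)>0$, each factor of $N_B^-$ is at most the corresponding factor of $N_B^+$. For $j=\iota(x,y)$, the ratio of the two factors is at most $9^{-k}$. The case $B(x,y)<0$ is symmetric. Hence the weights $N_B^\pm/(N_B^++N_B^-)$ form a probability distribution on $\{\pm1\}$ that gives $\operatorname{sgn}B$ probability at least $1-9^{-k}$. Put
$$M=\sum_{\epsilon\in\{\pm1\}^k}\Phi(\epsilon)\prod_{u=1}^k\frac{N_{B_u}^{\epsilon_u}}{N_{B_u}^++N_{B_u}^-}.$$
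On $\mathcal A$ we have
$$1\ge H_nM\ge1-2k9^{-k}\ge1/2 .$$

The function $M$ is a quotient of two functions of $\Pi^*$-rank at most $2^k(r+1)^{2k^2m_0}$. The logarithm of this bound is $O(k^5\log^2r)$. By Lemma 4 and (9),
$$M^{\otimes t}\in F(\Pi^*,\sqrt n/3,0).\tag{10}$$
Fix a large $t$ and the functional $\psi$ that Lemma 6 provides for this $M$.

*Step 3: binary search.* Start from $\Pi_0$ with $D=\sqrt n$ and $\mu=\lambda$. For each $B$ in turn, and for $i=\Lambda,\Lambda-1,\dots,0$, we refine the current partition $\Pi$ by the value of $\lfloor\iota/m_i\rfloor$.

At such a step, $\lfloor\iota/m_{i+1}\rfloor$ is constant on each cell of $\Pi$. So the midpoint
$$j^*=\big(2\lfloor\iota/m_{i+1}\rfloor+1\big)m_i$$
is constant on each cell, and the threshold $\theta=2^{e_x(j^*)}$ is $\Pi$-simple. The required refinement is by $E_1=\{\iota\ge j^*\}$ and its complement $E_0$. By Step 1, $|B|\ge2^{g_i}\theta$ on $E_1$ and $|B|\le2^{-g_i}\theta$ on $E_0$.

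Put $J_i=\lceil h/(g_i\nu_i)\rceil$, and apply Lemma 7 with
$$P_1=B^{2J_i},\qquad P_0=\theta^{2J_i},\qquad\rho=r^{2J_i},\qquad g=2J_ig_i,\qquad\nu=\nu_i .$$
Its accuracy condition holds because $g\nu\ge2h>h+\sqrt n+2$.

It remains to check that $D$ and $\mu$ are not exhausted. The total decrease in $\mu$ is at most $k\sum_i\nu_i\le\lambda$. A step at level $i$ decreases $D$ by at most $5(K+2)J_i\log r$. Since $g_i\nu_i=g_0\nu_0(5/4)^i$,
$$\sum_{i=0}^\Lambda J_i\le\Lambda+1+\frac{30kh}{\lambda g_0}.$$
The total decrease in $D$ is therefore at most
$$5(K+2)k(\Lambda+1)\log r+\frac{150(K+2)h}{\lambda C_1}.$$
We choose $C_1$ so that the second term is at most $\sqrt n/3$. The first term is at most $\sqrt n/3$ by (9).

All the steps are therefore valid, and at the end $\psi\perp F(\Pi^*,\sqrt n/3,0)$. By (10), $\langle\psi,M^{\otimes t}\rangle=0$, contrary to the choice of $\psi$. So (9) is impossible.

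*Step 4: general advantage.* Now suppose that the agreement is $1/2+\eta$. A uniform signed translate of the predictor, defined as in (8) with $n$ in place of $\ell$, is correct at each fixed entry with probability at least $1/2+\eta$. By Hoeffding's inequality and averaging, the majority of some $O(\eta^{-2})$ translates errs on at most a $1/(2K)$ fraction of the entries.

Each translate is a Boolean function of the signs of $k+1$ matrices. These are copies of $B_1,\dots,B_k$ with permuted rows and columns, together with the sign factor in (8), which has rank one and one scale. Applying the case already proved to these $O(k/\eta^2)$ matrices gives the theorem. ∎

### 5.5 Proofs of Theorems 1 and 2

We use a standard bound on threshold weights to control arbitrary real queries.

**Lemma 8.** *Let $B(x,y)=\langle u_x,v_y\rangle$ have no zero entries, where $u_x\in\mathbb R^r$, $v_y\in\mathbb Z^r$ and $\|v_y\|_\infty\le2^b$. Then some matrix with the same signs has rank at most $r$ and at most $1+(r+1)(b+\log r)$ scales.*

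*Proof.* For each $x$, the inequalities $\operatorname{sgn}B(x,y)\,\langle u,v_y\rangle\ge1$, taken over all $y$, are feasible. A minimal face of this polyhedron contains a point obtained by setting some coordinates to zero and solving a nonsingular square subsystem with equality.

By Cramer's rule, a positive multiple $u'_x$ of that point is an integer vector with entries of magnitude at most $(r2^b)^r$. It gives the same signs, and
$$1\le|\langle u'_x,v_y\rangle|\le(r2^b)^{r+1}.\qquad∎$$

*Proof of Theorem 2.* Rescale so that the document coordinates are integers. The Chamfer score is the maximum, over the $k=L_P^{L_Q}$ maps $\pi:[L_Q]\to[L_P]$, of
$$s_\pi(x,y)=\frac1{L_Q}\sum_i\langle q_i,p_{\pi(i)}\rangle .$$
In each row, choose a threshold $\theta_x$ that separates the remaining relevant documents from the remaining irrelevant ones. We can take it to be different from every $s_\pi(x,y)$. On at least a $1/2+\eta$ fraction of the entries, $H_n=1$ holds exactly when some $B_\pi=s_\pi-\theta_x$ is positive.

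Each $B_\pi$ has the form required by Lemma 8, where $v_y$ is the concatenation of the document vectors and the constant $1$. Thus $r=L_Pd+1\le\sigma+1$, and we may assume that there are $O(\sigma^2)$ scales. Theorem 3 gives
$$(k/\eta^2)^5\log^2(\sigma+1)=\Omega(\sqrt n),$$
which is the claim. ∎

*Proof of Theorem 1.* The upper bound is Lemma 2. The lower bound is Theorem 2 with $k=1$.

For cosine similarity, the test $\langle q,p\rangle>\theta\|p\|$ is a fixed Boolean function of the signs of
$$\theta,\qquad\langle q,p\rangle,\qquad\langle q,p\rangle^2-\theta^2\|p\|^2 .$$
A small perturbation of $q$ and $\theta$ makes all three nonzero. Each is linear in the integer vector $(1,p,p\otimes p)$. Lemma 8 and Theorem 3 with $k=3$ give the same lower bound. ∎

## 6 Discussion and Limitations

Allowing any fixed fraction of errors below one half does not close the exponential gap in storage between single-vector and multi-vector retrieval. A gap also remains between few and many document vectors. In the worst case, then, compressing a document to a small number of vectors cannot be offset by a polynomial increase in dimension or precision.

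These are asymptotic statements. The constants are very large, and the relevance rule is a parity condition chosen for the proof. We do not claim that the theorems explain the measured gaps on LIMIT or ANDOR. The lower bounds also depend on Lemma 1, which we take from recent preprints and do not reprove.

Three questions remain open.

- **Unlimited precision.** We have not shown that dimension alone must be large when document coordinates are arbitrary real numbers. For $H_n$, this is the question about sign-rank with errors raised in [18, Section 7]. Theorem 3 shows that an approximator of quasi-polynomial rank would need $2^{\sqrt n/\operatorname{polylog}n}$ distinct scales in some row, under every positive rescaling of the columns.
- **The exponent.** For $R_n$ and fixed $\varepsilon>0$, single-vector storage $2^{\tilde O(\sqrt n)}$ suffices [2, 18]. The correct exponent therefore lies between $1/4$ and $1/2$.
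- **Many query vectors.** Theorem 2 depends on $L_P^{L_Q}$. Does exponential storage remain necessary whenever the product $L_PL_Q$ is a small power of $n$?
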